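# The Value of One Known Zero and the Price of Recursive Solutions in the Identification of Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many excitations and measurements are needed for the generic identifiability of a dynamical network on a Directed Acyclic Graph (DAG) whose modules are all unknown. The design procedure of Mapurunga, Gevers and Bazanella turns each known zero of the network matrix into an equation, and solves these equations recursively. We determine, up to lower order terms, how much one zero can save and how much a recursive solution can lose. For every large $n$ we construct a DAG on $n$ nodes that is identifiable with $n$ signals, but needs $3n/2-o(n)$ signals once a single edge is added. On the original DAG, $3n/2-o(n)$ signals are also needed by every procedure that computes entries of the network matrix and of its transfer matrix successively, by rational formulas of degree $2^{o(n)}$. Both bounds are asymptotically tight.

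## I. Introduction

In the network framework of [1], signals are the nodes of a directed graph and transfer functions, called modules, are its edges. The identifiability question is whether the network matrix $G$ is determined by the observed part of $T=(I-G)^{-1}$. When all nodes are excited, the answer is given by a rank condition on each column of $G$ [2].

Networks in which neither all nodes are excited nor all nodes are measured were first treated in [3], where it was shown that every node must carry at least one of the two signals. A choice of excited and measured nodes is called an Excitation and Measurement Pattern (EMP), and it is valid if it makes the network generically identifiable [4]. The smallest cardinality $\nu$ of a valid EMP lies between $n$ and $2n$, where $n$ is the number of nodes.

DAGs were studied by Mapurunga, Gevers and Bazanella [5]. They expressed each module as a polynomial in the entries of $T$, and they found two types of nodes, dources and dinks, that must be excited and measured, respectively. They also observed that each known zero of $G$ gives one equation among the entries of $T$, which may make a signal unnecessary. Their procedure builds a valid EMP by solving these equations column by column. The order of the steps affects the outcome, and the distance of the best outcome from $\nu$ was not determined.

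Other necessary conditions appear in [6], and sufficient conditions for DAGs, with an allocation heuristic, in [7]. Local identifiability was characterized by a rank test in [8]. Hansson [9] recently showed that it does not imply identifiability, using six-node networks with feedback loops in which the data admit two solutions. To our knowledge, no earlier work determines the worst-case saving due to one zero, or the worst-case loss due to recursive solution.

Our contributions are the following. They concern DAGs in which every module is unknown.

First, although a known zero gives only one equation, we show that it can save $n/2-O(n^{17/18})$ signals. It can never save more than $n/2$.

Next, we show that the procedure of [5], with the best possible order and choices, can need $(3/2-o(1))\nu$ signals. The same holds for every procedure that computes entries of $G$ and $T$ successively by formulas of degree $2^{o(n)}$. Conversely, with $3\nu/2$ suitably placed signals, one linear system per column or per row always suffices.

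Finally, we show that the worst ratio between the numbers of signals needed for identifiability and for local identifiability also tends to $3/2$.

The upper bounds follow quickly from the rank condition of [2]. The main work is the construction that attains them. Its smallest component is a pair of solutions with the same data, in the spirit of [9] but acyclic. We arrange many such pairs so that about $n/2$ extra signals are needed to remove them all, while a single entry of $T$ distinguishes all their combinations. Separating finitely many points by one generic linear form is the classical idea behind the primitive element theorem.

Section II gives the definitions and Section III the upper bounds. Section IV constructs a family of DAGs and finds all the networks that fit their data. Section V derives lower bounds for this family, and Section VI chooses its parameters so that the bounds meet. Section VII concludes.

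## II. Definitions and Notations

Let $\mathcal G$ be a DAG without isolated nodes on $\mathcal W=\{1,\dots,n\}$, labeled so that every edge $j\to i$ has $j<i$. This edge carries the unknown module $G_{ij}(z)$. A matrix is *consistent* with $\mathcal G$ if it vanishes off the edges. The node signals satisfy
$$w=Gw+r,\qquad T=(I-G)^{-1}.$$
Thus $T_{ij}$ is the sum, over all paths from $j$ to $i$, of the products of their modules. As in [5], $T$ must be proper and stable, which holds whenever the modules are. We use the following notations.

- $\mathcal B$ is the set of excited nodes, outside which $r$ vanishes.
- $\mathcal C$ is the set of measured nodes.
- $M=T_{\mathcal C,\mathcal B}$ is the submatrix of $T$ that is known from the data.
- $\mathcal N_j^+$ is the set of out-neighbors of $j$.

A node is a **dource** if one of its out-neighbors receives an edge from each of its in-neighbors. It is a **dink** if one of its in-neighbors sends an edge to each of its out-neighbors.

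Following [2], a parametrization gives each module a fixed delay and order. Its parameters are a free gain and the free coefficients of a monic numerator and a monic denominator of that order.

**Definition II.1.** The EMP $(\mathcal B,\mathcal C)$ has *cardinality* $|\mathcal B|+|\mathcal C|$. It is *valid* if, for every parametrization and almost all parameter values, no other network matrix consistent with $\mathcal G$ gives the same $M$. It is *locally valid* if this holds among the network matrices close enough to $G$. The least cardinalities of such EMPs are denoted $\nu(\mathcal G)$ and $\nu_{\rm loc}(\mathcal G)$.

A nonzero real polynomial in the modules is a nonzero transfer function for almost all parameter values. To see this, evaluate the modules at a real point that is neither a pole nor a zero, and use that the gains are free. We may therefore treat the modules as indeterminates when checking that finitely many expressions do not vanish.

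**Proposition II.1** ([3], [5, Theorem IV.1]). *In a valid EMP for a DAG, every node is excited or measured, all sources and dources are excited, and all sinks and dinks are measured.*

Hence a valid EMP has cardinality $n+|\mathcal B\cap\mathcal C|$. We also have $\nu_{\rm loc}\ge n$. Indeed, at a node that is neither excited nor measured, multiplying the incoming modules by $\lambda$ and the outgoing ones by $1/\lambda$ preserves $M$.

We now formalize recursive procedures.

**Definition II.2.** Regard the modules as indeterminates, and let $D\ge1$. A *recursive solution of degree $D$* for an EMP is a finite sequence of entries of $G$ and $T$ that contains all the modules, and in which every term $\varphi$ satisfies an identity
$$g\,\varphi=f. \tag{1}$$
Here $f$ and $g$ are real polynomials of degree at most $D$ in the entries of $M$ and the earlier terms, and $g$ is not identically zero as a function of the modules. The least cardinality of an EMP with such a solution is denoted $\nu_D(\mathcal G)$.

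Such an EMP is valid. The identities (1) hold for every consistent matrix, and for almost all parameters no $g$ vanishes. By induction, two matrices with the same $M$ then agree on every term. Thus $\nu\le\nu_D$.

A step of the procedure of [5] determines entries of $G$ or $T$ from equations that are linear in the unknown entries. There are fewer than $n^2$ unknowns, and the coefficients have degree at most $n$ in the known entries. By Cramer's rule, the procedure produces a recursive solution of degree $n^3$. This remains so for any order of rows and columns and any number of passes.

## III. Upper Bounds for All DAGs

**Theorem III.1.** *Let $\mathcal G$ be a DAG on $n$ nodes, and let $\mathcal G^+$ be a DAG obtained from it by adding one edge. Then*
$$\nu_n(\mathcal G)\le n+\tfrac12\nu_{\rm loc}(\mathcal G)-1,\qquad \nu_n(\mathcal G^+)\le n+\tfrac12\nu_{\rm loc}(\mathcal G).$$
*In particular,*
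$$\nu(\mathcal G)\le\nu_n(\mathcal G)\le\tfrac32\nu_{\rm loc}(\mathcal G)\le\tfrac32\nu(\mathcal G),\qquad \nu(\mathcal G^+)\le\nu(\mathcal G)+\tfrac n2 .$$

**Proof.** Take a locally valid EMP of least cardinality. Transposing $G$ exchanges $\mathcal B$ and $\mathcal C$, so we may assume $|\mathcal C|\le\nu_{\rm loc}/2$.

Every matrix $T_{\mathcal C,\mathcal N_j^+}$ has full column rank; this is the condition of [2, Lemma 5.1]. Otherwise there is a nonzero vector $\xi$, supported on $\mathcal N_j^+$ and polynomial in the modules, with $T_{\mathcal C,\mathcal W}\,\xi=0$. Put $\tilde G=G+\varepsilon\xi e_j^{\top}$. Since $\tilde T-T=T(\tilde G-G)\tilde T$, this matrix gives the same $M$ for every $\varepsilon$, contradicting local validity.

Now keep $\mathcal C$ and excite every node that is not a sink. The columns of $T$ indexed by sinks are unit vectors, so all of $T_{\mathcal C,\mathcal W}$ is known. From $T(I-G)=I$ we obtain
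$$T_{\mathcal C,\mathcal N_j^+}\,G_{\mathcal N_j^+,j}=T_{\mathcal C,j}-I_{\mathcal C,j}.$$
Cramer's rule solves these systems by formulas of degree at most $n$. A DAG has at least one sink, which gives the first bound.

Suppose that the edge $j\to i$ is added. The matrices above keep full column rank, because they have it when the new module is zero. Only the system for column $j$ gains an unknown. Since $T$ is nonsingular, one more measured node gives that system full column rank. This proves the second bound. The remaining inequalities follow from $n\le\nu_{\rm loc}\le\nu$. ∎

## IV. A Family of DAGs and Its Properties

### A. Construction

Fix $k\ge2$. A **chain** is a list of nodes $x_1,y_1,x_2,y_2,\dots,x_k,y_k$ with the edges
$$x_l\to y_l\quad(1\le l\le k),\qquad y_j\to x_l\quad(j<l).$$
A **site** is a pair of consecutive nodes of this list. A chain has $k$ disjoint *$xy$-sites* $\{x_l,y_l\}$ and $k-1$ disjoint *$yx$-sites* $\{y_l,x_{l+1}\}$.

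Sources and sinks are joined to chains as follows. Let a site of either kind consist of the $x$-node $x$ and the $y$-node $y$.

- A source *plainly attached* to the site has edges to $x$ and to all later $x$-nodes of the chain. If it is *fully attached*, it also has an edge to $y$.
- A sink *plainly attached* to the site has edges from $y$ and from all earlier $y$-nodes of the chain. If it is *fully attached*, it also has an edge from $x$.

A **cell** consists of $m$ disjoint chains. A **triple** $q=(\Lambda,P_1,P_2)$ consists of an $xy$-site $\Lambda$ and two $yx$-sites $P_1,P_2$.

**Definition IV.1.** A *plan* $\Pi$ is a set of triples in a cell with the following property. For each $\Lambda$, the $yx$-sites occurring in the triples that begin with $\Lambda$ lie on pairwise distinct chains, all different from the chain of $\Lambda$. We write $h(\Pi)$ for the least size of a set of nodes that meets every triple of $\Pi$.

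For each $xy$-site $\Lambda$ and each triple $q=(\Lambda,P_1,P_2)\in\Pi$, we introduce the sources and sinks of Table I. Each of them is attached to at most one site of any chain.

**Table I. Sources and sinks of a plan.**

| Node | Type | Plainly attached to | Fully attached to |
|---|---|---|---|
| $d_\Lambda$ | source | $\Lambda$, and $P_1$ of each triple beginning with $\Lambda$ | none |
| $u_\Lambda$ | source | none | $\Lambda$ |
| $a_\Lambda$ | sink | $\Lambda$, and $P_2$ of each triple beginning with $\Lambda$ | $P_1$ of each such triple |
| $v_\Lambda$ | sink | none | $\Lambda$ |
| $b_q^1$ | source | $P_2$ | $P_1$ |
| $b_q^2$ | source | $P_1$ | $P_2$ |
| $c_q$ | sink | $P_1$ | $P_2$ |

Put $a_q^1=a_\Lambda$ and $a_q^2=c_q$. Then $a_q^i$ and $b_q^i$ are fully attached to $P_i$ and plainly attached to the other $yx$-site of $q$. The **missing pairs** are
$$(u_\Lambda,a_\Lambda),\quad(d_\Lambda,v_\Lambda),\quad(d_\Lambda,a_\Lambda),\quad(b_q^j,a_q^i)\quad(i,j\in\{1,2\}). \tag{2}$$
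Whenever both nodes of a missing pair are attached to a chain, they are attached to the same site of it.

The network is assembled in four steps.

1. Form an $L\times L$ array of cells, all with the plan $\Pi$.
2. Give each column of the array one copy of the sources of Table I, and each row one copy of the sinks. Attach each copy as in Table I in all $L$ cells of its column or row.
3. Add a source $\sigma$ with edges to all $x$-nodes, and a sink $\tau$ with edges from all $y$-nodes. They are plainly attached to the first and last site of every chain, respectively. Add also any number $p\ge0$ of unattached sinks.
4. Draw an edge from every source to every sink, except between copies of the two nodes of a missing pair.

Call the resulting DAG $\mathcal G^+$, and let $\mathcal G$ be $\mathcal G^+$ without the edge $\sigma\to\tau$. Both have
$$n=2kmL^2+(4km+3|\Pi|)L+2+p \tag{3}$$
nodes. A source of one column and a sink of one row share exactly one cell, so each copy of a missing pair belongs to one cell.

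Let $X$ and $Y$ be the sets of all $x$-nodes and all $y$-nodes. The **basic EMP** is
$$\mathcal B_0=\{\text{sources}\}\cup Y,\qquad \mathcal C_0=X\cup\{\text{sinks}\}.$$
It has cardinality $n$, and we write $M_0=T_{\mathcal C_0,\mathcal B_0}$.

**Lemma IV.1.** *In both $\mathcal G$ and $\mathcal G^+$, every $x$-node is a dink and every $y$-node is a dource.*

**Proof.** Let $\Lambda=\{x,y\}$ be an $xy$-site in some cell. The source $u_\Lambda$ of that cell has edges to $x$, to $y$, and to every sink other than the copies of $a_\Lambda$. The out-neighbors of $x$ are $y$ and some sinks, and no copy of $a_\Lambda$ is among them. Hence $x$ is a dink.

Likewise, $v_\Lambda$ has edges from $y$, from $x$, and from every source other than the copies of $d_\Lambda$. No such copy is an in-neighbor of $y$. Hence $y$ is a dource. ∎

### B. The networks that fit the data

Let $\bar{\mathcal G}$ be $\mathcal G^+$ with the missing pairs added as edges. Call an edge a *cross edge* if it goes from $\mathcal B_0$ to $\mathcal C_0$, and a *free edge* otherwise. The free edges are exactly those that leave an $x$-node or enter a $y$-node.

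**Lemma IV.2.** *The following hold for matrices consistent with $\bar{\mathcal G}$.*

*(1) The free modules, and the entries of $M_0$ at the cross edges, can be prescribed arbitrarily and determine $G$ uniquely. All other entries of $M_0$ are zero.*

*(2) $G_{ij}$ and $T_{ij}$ are polynomials in the prescribed values of the edges that lie on paths from $j$ to $i$.*

*(3) Let $G$ and $\tilde G$ give the same $M_0$. If $\tilde T_{ij}\ne T_{ij}$, then either $j\in X$ and a module leaving $j$ has changed, or $i\in Y$ and a module entering $i$ has changed.*

**Proof.** If there is a path from $j\in\mathcal B_0$ to $i\in\mathcal C_0$, then $j\to i$ is an edge of $\bar{\mathcal G}$. This is clear for a source and a sink, and for two nodes of a chain. In the other two cases it follows from the attachment rules: a source has an edge to every $x$-node that it reaches, and a sink has an edge from every $y$-node that reaches it. So $M_0$ vanishes off the cross edges.

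For a cross edge $j\to i$, the entry $T_{ij}$ equals $G_{ij}$ plus the sum over the longer paths. Every edge $j'\to i'$ on these paths has $i'-j'<i-j$. Induction on $i-j$ gives (1) and (2).

For (3), the rows of $T$ indexed by sources and the columns indexed by sinks are constant. It remains to treat the entries with $j\in X$ or $i\in Y$. We use
$$T_{ij}=I_{ij}+\sum_l T_{il}G_{lj},\qquad T_{ij}=I_{ij}+\sum_l G_{il}T_{lj}.$$
If $i\in\mathcal C_0$ and $j\in X$, each $l$ in the first sum is a $y$-node or a sink, so $T_{il}$ is unchanged. Thus $T_{ij}$ changes only if a module leaving $j$ does.

If $i\in Y$, each $l$ in the second sum is an $x$-node or a source. By the case just treated, $T_{lj}$ is unchanged unless $j\in X$ and a module leaving $j$ has changed. This proves (3). ∎

From now on, "triple" refers to the copies of the triples of $\Pi$ in all $L^2$ cells. We call $G$ *generic* if it avoids the zeros of finitely many nonzero polynomials that arise in the next proof. None of these polynomials involves $G_{\tau\sigma}$, so the lemma applies to $\mathcal G$ as well as to $\mathcal G^+$.

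**Lemma IV.3.** *Let $G$ be generic and consistent with $\mathcal G^+$. The matrices consistent with $\mathcal G^+$ that give the same $M_0$ form a family $G^J$, indexed by all sets $J$ of triples, with $G^\emptyset=G$. Their entries are real rational functions of the modules of $G$. Moreover:*

*(1) The free modules of $G^J$ in a cell depend only on the triples of $J$ in that cell.*

*(2) If $T^J_{ij}\neq T_{ij}$, then $i$ is a $y$-node of a triple in $J$, or $j$ is an $x$-node of a triple in $J$.*

*(3) The differences $\theta_J=G^J_{\tau\sigma}-G_{\tau\sigma}$ are pairwise distinct.*

**Proof.** By Lemma IV.2, a matrix $\tilde G$ consistent with $\bar{\mathcal G}$ and giving the same $M_0$ corresponds to an arbitrary change of the free modules. It is consistent with $\mathcal G^+$ exactly when $\tilde G_{ab}=0$ for every missing pair $(b,a)$. As $T_{ab}$ is fixed, this means that the sum over the paths from $b$ to $a$ through the chains is unchanged.

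*The contribution of one chain.* Suppose that $b$ and $a$ are attached to the same site, with nodes $x$ and $y$. A path from $b$ to $a$ through this chain can use only $x$ and $y$. Let $\alpha$ and $\beta$ be the changes in $G_{ax}$ and $G_{yb}$, taken as zero if the edge is absent. The paths contribute
$$G_{ay}G_{yb}+G_{ax}G_{xb}+\begin{cases}G_{ay}G_{yx}G_{xb}&\text{at an $xy$-site,}\\ G_{ax}G_{xy}G_{yb}&\text{at a $yx$-site.}\end{cases}$$

At an $xy$-site, $G_{xb}=T_{xb}$ and $G_{ay}=T_{ay}$ are fixed. If $G_{yx}$ changes by $\gamma$, the contribution changes by
$$\alpha G_{xb}+G_{ay}\beta+G_{ay}\gamma G_{xb}. \tag{4}$$

At a $yx$-site, the fixed quantities are
$$T_{xy}=G_{xy},\qquad T_{xb}=G_{xb}+G_{xy}G_{yb},\qquad T_{ay}=G_{ay}+G_{ax}G_{xy}.$$
The contribution equals $G_{ay}G_{yb}+G_{ax}T_{xb}$, and $G_{ay}$ changes by $-\alpha G_{xy}$. The contribution therefore changes by
$$\alpha G_{xb}+G_{ay}\beta-\alpha G_{xy}\beta. \tag{5}$$

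*The equations of a triple.* Fix $q=(\Lambda,P_1,P_2)$, and let $x^i,y^i$ be the nodes of $P_i$. Let $\alpha_i$ be the change on the edge $x^i\to a_q^i$, and $\beta_j$ the change on $b_q^j\to y^j$. Write
$$E_{ij}=G_{a_q^i,\,y^j},\qquad F_{ij}=G_{x^i,\,b_q^j},\qquad H_i=G_{x^i,\,y^i}.$$
These are ten distinct modules. By (5), the four missing pairs $(b_q^j,a_q^i)$ give
$$\alpha_iF_{ij}+E_{ij}\beta_j=\begin{cases}\alpha_iH_i\beta_i& i=j,\\0&i\ne j.\end{cases} \tag{6}$$
The equations with $i\neq j$ yield $\beta_1=-\alpha_2F_{21}/E_{21}$ and $\beta_2=-\alpha_1F_{12}/E_{12}$. Put $\rho_1=F_{11}E_{21}/F_{21}$ and $\rho_2=F_{22}E_{12}/F_{12}$. The other two equations become
$$E_{11}\alpha_2-\rho_1\alpha_1=H_1\alpha_1\alpha_2,\qquad E_{22}\alpha_1-\rho_2\alpha_2=H_2\alpha_1\alpha_2.$$
If one $\alpha_i$ is zero, so is the other. Otherwise, division by $\alpha_1\alpha_2$ gives a nonsingular linear system in $1/\alpha_1$ and $1/\alpha_2$. Hence (6) has exactly two solutions: zero, and the one with
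$$\alpha_1=\frac{E_{11}E_{22}-\rho_1\rho_2}{E_{22}H_1+\rho_1H_2},\qquad \alpha_2=\frac{E_{11}E_{22}-\rho_1\rho_2}{E_{11}H_2+\rho_2H_1}. \tag{7}$$
Different triples involve different unknowns. Let $J$ be the set of triples for which the nonzero solution is chosen.

*The equations of an $xy$-site.* Let $\Lambda=\{x,y\}$, and let $\gamma_\Lambda$ be the change in $G_{yx}$. Write $a,d,u,v$ for $a_\Lambda,d_\Lambda,u_\Lambda,v_\Lambda$. By (4) and (5), the missing pair $(d,a)$ gives
$$G_{ay}\,\gamma_\Lambda\,G_{xd}+\sum_q\alpha_1(q)\,G_{x^1(q),\,d}=0, \tag{8}$$
where $q$ ranges over the triples of $J$ that begin with $\Lambda$. This determines $\gamma_\Lambda$. By (4), the missing pairs $(u,a)$ and $(d,v)$ then say that $G_{yu}$ changes by $-\gamma_\Lambda G_{xu}$ and that $G_{vx}$ changes by $-G_{vy}\gamma_\Lambda$.

All free modules and all missing pairs have now been used. So there is exactly one solution $G^J$ for each $J$, and (1) holds. The changed free modules leave only $x$-nodes, and enter only $y$-nodes, of triples in $J$. Item (2) follows from Lemma IV.2(3).

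*The entry $(\tau,\sigma)$.* Index $X$ and $Y$ by the $xy$-sites, in chain order. Then $T_{XX}$ and $T_{YY}$ are lower triangular with unit diagonal, and $T_{YX}$ is lower triangular with the modules $G_{y_lx_l}$ on its diagonal. Hence
$$Z=T_{YY}^{-1}\,T_{YX}\,T_{XX}^{-1}$$
has the same diagonal as $T_{YX}$. Since $T_{\tau Y}=G_{\tau Y}T_{YY}$ and $T_{X\sigma}=T_{XX}G_{X\sigma}$, we have
$$T_{\tau\sigma}=G_{\tau\sigma}+G_{\tau Y}T_{YX}G_{X\sigma}=G_{\tau\sigma}+T_{\tau Y}\,Z\,T_{X\sigma}.$$
The quantities $T_{\tau\sigma}$, $T_{\tau Y}$ and $T_{X\sigma}$ belong to $M_0$. Writing $Z^J$ for the matrix $Z$ of $G^J$, we obtain
$$\theta_J-\theta_{J'}=-\,G_{\tau Y}\,\big[T_{YY}(Z^J-Z^{J'})T_{XX}\big]\,G_{X\sigma}. \tag{9}$$

Let $J\ne J'$, and take a triple that lies in exactly one of them, beginning with $\Lambda$ say. The modules $G_{x^1(q),d}$ in (8) are distinct indeterminates that do not occur in (7). So $\gamma_\Lambda$ differs for $J$ and $J'$. Therefore $Z^J\neq Z^{J'}$, and the bracket in (9) is a nonzero matrix.

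By Lemma IV.2(2), (7) and (8), this bracket involves no module incident to $\sigma$ or $\tau$. Thus (9) is a nonzero bilinear form in the independent indeterminates $G_{\tau Y}$ and $G_{X\sigma}$. This proves (3). ∎

To illustrate (6), let $E_{11}=2$ and let the other nine modules equal $1$. The second solution is
$$(\alpha_1,\alpha_2,\beta_1,\beta_2)=(\tfrac12,\tfrac13,-\tfrac13,-\tfrac12).$$

## V. Lower Bounds for the Family

**Theorem V.1.** *Let $\mathcal G$ and $\mathcal G^+$ be built from a plan $\Pi$ as above, and let $h=h(\Pi)$. Then:*

*(1) $\nu(\mathcal G)=n$ and $\nu_{\rm loc}(\mathcal G^+)=n$;*

*(2) $\nu(\mathcal G^+)\ge n+hL^2$;*

*(3) $\nu_D(\mathcal G)\ge n+hL^2-2kmL-6\log_2D$ for every $D\ge1$.*

**Proof.** For $\mathcal G^+$, Lemma IV.3 shows that the basic EMP leaves finitely many solutions, so it is locally valid. For $\mathcal G$, a solution must also have a zero in position $(\tau,\sigma)$. This means $\theta_J=0=\theta_\emptyset$, and so $J=\emptyset$ by Lemma IV.3(3). The basic EMP is thus valid for $\mathcal G$, which proves (1).

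Now take a valid EMP for either graph, and put $R=\mathcal B\cap\mathcal C$. Its cardinality is $n+|R|$. Call a triple *open* if none of its six nodes is in $R$. By Lemma IV.1 and Proposition II.1, $X\subset\mathcal C$ and $Y\subset\mathcal B$. So the $x$-nodes of an open triple are not excited and its $y$-nodes are not measured. Lemma IV.3(2) gives
$$T^J_{\mathcal C,\mathcal B}=T_{\mathcal C,\mathcal B}\quad\text{whenever all triples in $J$ are open.} \tag{10}$$

*Item (2).* Suppose that a valid EMP for $\mathcal G^+$ has an open triple $q$. Choose generic real constant modules, so that $G^{\{q\}}$ is defined and differs from $G$.

Consider modules of any fixed orders, without delay, whose gains are near these constants and whose other coefficients are near zero. They are uniformly close to the constants on $|z|\ge1$, including infinity. The denominators in $G^{\{q\}}$ have no zeros there, so $G^{\{q\}}$ is proper and stable and still differs from $G$. By (10) it gives the same $M$, on an open set of parameters. This contradicts validity.

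The same contradiction arises with strictly proper modules: multiplying each $G_{ij}$ by $z^{j-i}$ multiplies each $T_{ij}$ by the same factor.

Hence $R$ meets every triple in each of the $L^2$ cells, and $|R|\ge hL^2$.

*Item (3).* Take an EMP for $\mathcal G$ with a recursive solution of degree $D$. It is valid. Let $\mathcal K$ be a maximal family of pairwise node-disjoint open triples, and put $K=|\mathcal K|$. The set $R$, together with the $6K$ nodes of these triples, meets every triple. Thus
$$|R|+6K\ge hL^2.$$
It suffices to prove
$$K\le\log_2D+kmL/3, \tag{11}$$
and we may assume $K\ge1$.

Work over the field of rational functions in the modules of $\mathcal G$. For $J\subset\mathcal K$, let $\hat G^J$ be $G^J$ with its $(\tau,\sigma)$ entry reset to zero. This matrix is consistent with $\mathcal G$. Since $\sigma$ is a source and $\tau$ a sink, the reset changes only the $(\tau,\sigma)$ entry of the transfer matrix. That entry becomes $t_J=T_{\tau\sigma}-\theta_J$, and the $t_J$ are pairwise distinct.

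For an entry $\varphi$ of $G$ or $T$, write $\varphi_J$ for its value at $\hat G^J$. By (10), the only entry of $M$ that depends on $J$ is $T_{\tau\sigma}$.

Consider an entry $\varphi$ in a position $(i,j)\ne(\tau,\sigma)$. If $i\ne\tau$, the paths ending at $i$ visit cells of at most one row of the array. If $j\ne\sigma$, the paths starting at $j$ visit cells of at most one column. By Lemmas IV.2(2) and IV.3(1), $\varphi_J$ depends only on the triples of $J$ in one row or one column.

A row or column has $2kmL$ chain nodes, so it contains at most $kmL/3$ members of $\mathcal K$. Consequently, each value of $\varphi_J$ is taken by at least $2^{K-kmL/3}$ sets $J$.

By (7), some module depends on $J$. Let $\varphi$ be the first term of the recursive solution, other than $T_{\tau\sigma}$, that depends on $J$. Its identity (1) holds at every $\hat G^J$. All the arguments of $f$ and $g$, except possibly $T_{\tau\sigma}$, are independent of $J$. Substituting their values gives polynomials $f(t)$ and $g(t)$ in one variable, of degree at most $D$, with
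$$g(t_J)\,\varphi_J=f(t_J)\quad\text{for all }J\subset\mathcal K,\qquad g(t_\emptyset)\ne0.$$

Let $\varphi'\ne\varphi''$ be two values of $\varphi_J$. Since $g\neq0$, at least one of the polynomials $f-\varphi'g$ and $f-\varphi''g$ is nonzero. Each has at least $2^{K-kmL/3}$ distinct roots among the $t_J$. Hence $D\ge2^{K-kmL/3}$, which is (11). ∎

The simplest plan already shows a linear effect. Take $k=2$, $m=3$, $p=0$, and a single triple whose three sites lie on the three chains. Then $h=1$ and $n=12L^2+27L+2$. The graph $\mathcal G$ is identifiable with $n$ signals, and adding the edge $\sigma\to\tau$ requires at least $L^2$ more.

## VI. Reaching the Factor 3/2

To match Theorem III.1, we need a plan whose triples can only be met by using almost half of the nodes of a cell. A standard union bound provides one.

**Lemma VI.1.** *For all sufficiently large $k$ and $m=2k^5+1$, there is a plan with $|\Pi|\le km(m-1)/2$ and $h(\Pi)\ge km(1-3/k)$.*

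**Proof.** For each $xy$-site $\Lambda$, independently, choose a uniformly random perfect matching of the other $m-1$ chains. Choose also, independently, a uniformly random $yx$-site on each of these chains. Each matched pair of chains gives a triple beginning with $\Lambda$. The result is a plan of the stated size.

Put $s=4k^4$. A *selection* is a set of $s$ chains with one $xy$-site and one $yx$-site marked on each. There are at most $(mk^2)^s$ selections. We show that, with positive probability, every selection contains a triple whose three sites are marked.

Fix a selection and a marked $xy$-site $\Lambda$. Reveal the random choices for $\Lambda$ in $s/4$ steps. At each step, take a selected chain that is not yet matched and is not the chain of $\Lambda$, and reveal its partner and the two chosen sites.

At step $i$, at least $s-2i\ge s/2$ selected chains are available as partners. Whatever happened earlier, the step yields a marked triple with probability at least $s/(2mk^2)$. So the probability that no marked triple begins with $\Lambda$ is at most
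$$\Big(1-\frac{s}{2mk^2}\Big)^{s/4}\le\exp\Big(-\frac{s^2}{8mk^2}\Big)\le e^{-2k/3},$$
where we used $m\le3k^5$.

The choices for the $s$ marked $xy$-sites are independent. The probability that some selection has no marked triple is therefore at most $(3k^7e^{-2k/3})^s$. This is less than one for large $k$. Fix a plan for which every selection has a marked triple.

Let a set $R$ meet every triple of this plan. A chain with at most $k-2$ nodes in $R$ has both an $xy$-site and a $yx$-site disjoint from $R$. If there were $s$ such chains, these sites would form a selection, and its marked triple would avoid $R$. Hence
$$|R|\ge(k-1)(m-s)\ge km(1-1/k)(1-2/k)\ge km(1-3/k).\qquad∎$$

We can now state the main result.

**Theorem VI.1.** *There is a constant $c$ with the following property. For every sufficiently large $n$ there are DAGs $\mathcal G$ and $\mathcal G^+$ on $n$ nodes, where $\mathcal G^+$ is $\mathcal G$ plus one edge, such that*
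$$\nu(\mathcal G)=\nu_{\rm loc}(\mathcal G^+)=n,\qquad \nu(\mathcal G^+)\ge\tfrac32n-c\,n^{17/18},$$
*and, for every $D\ge1$,*
$$\nu_D(\mathcal G)\ge\tfrac32n-6\log_2D-c\,n^{17/18}.$$

**Proof.** Take $k=\lfloor n^{1/18}\rfloor$ and the plan of Lemma VI.1. Then $km=\Theta(n^{1/3})$ and $4km+3|\Pi|=O(n^{11/18})$.

Let $L$ be the largest integer for which (3), with $p=0$, is at most $n$. Choose $p$ to reach exactly $n$ nodes. Then $L=\Theta(n^{1/3})$ and $p=O(n^{2/3})$, so $2kmL^2=n-O(n^{17/18})$. It follows that
$$h(\Pi)L^2\ge kmL^2(1-3/k)=\tfrac n2-O(n^{17/18}),\qquad 2kmL=O(n^{2/3}).$$
Theorem V.1 gives the result. ∎

Combining this with Theorem III.1 determines three worst cases.

**Corollary VI.1.** *Among DAGs on $n$ nodes, as $n\to\infty$:*

*(1) the largest increase of $\nu$ caused by adding one edge, keeping the graph acyclic, is $n/2-O(n^{17/18})$, and it never exceeds $n/2$;*

*(2) if $D\ge n$ and $\log D=o(n)$, the largest ratio $\nu_D/\nu$ tends to $3/2$;*

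*(3) the largest ratio $\nu/\nu_{\rm loc}$ tends to $3/2$.*

**Comments**

- Taking $D=n^3$ shows that every run of the procedure of [5] on $\mathcal G$ uses at least $3n/2-O(n^{17/18})$ signals, although $n$ suffice.
- The explicit solution of [5] writes the modules as polynomials of degree less than $n$ in the entries of $T$. For a minimal EMP of $\mathcal G$, any rational formulas for the modules in terms of $M$ must reach degree $2^{n/12-o(n)}$.
- Definition II.2 requires the intermediate results to be entries of $G$ or $T$, as they are in [5]. Theorem V.1(3) is not a lower bound on the running time of arbitrary algorithms. The bound on $\nu(\mathcal G^+)$ does not depend on any method of solution.

## VII. Conclusions

The recursive design of EMPs for DAGs relies on the equations supplied by known zeros and on solving them step by step. We have found the asymptotic worst case for each. One zero can save half as many signals as there are nodes, because one equation can separate exponentially many isolated solutions. Recursive solutions of subexponential degree cannot exploit that equation, and in the worst case they need $3/2$ times the minimal number of signals. Neither effect can be larger.

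The exponent $17/18$ comes from our choice of plan, and we have not determined the true order of the error term. Our graphs also have nodes of large degree; the value of one known zero in DAGs of bounded degree remains open.
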